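# Second-Order Optimum Estimation of a Probability in Inverse Binomial Sampling under General Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability $p$ is estimated by inverse binomial sampling, under a general loss depending on $\hat p/p$. Mendo proved that the limit superior of the risk as $p\to0$ has a minimum $\eta^*$ over all estimators. This paper determines how far below $\eta^*$ the risk can be kept. For every bowl-shaped loss covered by that theorem, the optimum is $\eta^*-\kappa/\log^2p$ to second order, with $\kappa>0$ explicit. All subsequent iterated-logarithm terms are also found, and each is shown to be sharp. They are attained by non-randomized estimators, and by estimators that are minimax on the whole of $(0,1)$. The usual asymptotically optimum estimators do not attain the second term. A sharp integral bound is given for losses of arbitrary shape. Under an explicit condition, the bounds extend to all stopping rules whose average sample size is no larger.

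## 1 Introduction

In inverse binomial sampling (Haldane, 1945), Bernoulli trials with parameter $p$ are observed up to the $r$-th success, and $p$ is estimated from the number $N$ of trials. The quality of an estimator $\hat p$ is described by its risk $\eta(p)=\mathrm E[L(\hat p/p)]$.

Under regularity conditions on $L$, Mendo (2012a, theorem 3) showed that $\limsup_{p\to0}\eta(p)$ has a minimum $\eta^*$ over all estimators, randomized or not. The minimum is attained by every estimator $g(N)$ for which $ng(n)$ tends to a suitable constant $\Omega^*$. Whether $\eta(p)\le\eta^*$ can actually be ensured was left to be decided for each loss separately.

That inequality has been obtained with estimators of the form $\Omega^*/(N+d)$ in several cases. They include interval confidence under restrictions on the interval (Mendo and Hernando, 2010), square error and certain losses with a flat bottom (Mendo, 2012a), and linear-linear and inverse-linear losses with one particular slope ratio each (Mendo, 2012b). For absolute error it was conjectured by Mendo (2012a, section 4.2). Later, Huber (2017) found a randomization that makes the law of $\hat p/p$ independent of $p$. With the appropriate scale factor, his estimator has risk identically equal to $\eta^*$.

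These results leave open how much smaller than $\eta^*$ the risk can be for small $p$, and hence which of the asymptotically optimum estimators are best. With $\theta=\log(1/p)$, the answer obtained here is

$$
\eta^*-\kappa\left(\frac1{\theta^2}+\frac1{\theta^2\log^2\theta}+\frac1{\theta^2\log^2\theta\,(\log\log\theta)^2}+\cdots\right).\tag{1}
$$

Every finite truncation of (1) is attained up to $O(\theta^{-3})$, and its last coefficient cannot be improved. In contrast, the risk of $\Omega^*/(N+d)$ differs from $\eta^*$ by at most a power of $p$. The loss need not be convex or continuous.

Several ideas in the proofs come from elsewhere. Averaging the risk against slowly varying priors goes back to the admissibility theory of Blyth (1951), Farrell (1964) and Brown (1966), where uniqueness of the best invariant estimator is also important. Expansions of the risk into differential expressions were used by Brown (1979). The Fisher information of the prior governs second-order minimax risk in the work of Levit (1980) and Bickel (1981). The series in (1) is the classical refinement of Hardy's inequality known from oscillation theory (Hille, 1948). Huber's randomization is used in all the constructions.

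Section 2 sets out the notation and assumptions. Section 3 states the results, and Section 4 applies them to specific losses. Appendix A contains the proofs.

## 2 Preliminaries

Fix $r\in\mathbb N$, so that $\Pr[N=n]=\binom{n-1}{r-1}p^r(1-p)^{n-r}$ for $n\ge r$. Throughout, $\theta=\log(1/p)$. An *estimator* is a positive random variable whose conditional law given $N$ does not depend on $p$. It is *non-randomized* if it is a function of $N$, and *minimax* if it minimizes $\sup_{0<p<1}\eta(p)$.

**Assumption 1.** The loss $L:(0,\infty)\to[0,\infty)$ is Borel measurable and has limits, possibly infinite, at $0$ and $\infty$. There are constants $C$, $K\ge0$ and $0\le K'<r$ such that $L(x)\le C(x^{-K}+x^{K'})$ for all $x$.

Some statements on non-randomized estimators need slightly more.

**Assumption 1′.** Assumption 1 holds, $L$ has bounded variation on compact intervals, and $L$ is monotone near $0$ and near $\infty$.

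Both assumptions follow from the hypotheses of Mendo (2012a, theorem 3).

Let $\ell(u)=L(e^u)$, and define

$$
\varphi_k(z)=\frac{\exp(kz-e^z)}{(k-1)!},\qquad \varphi=\varphi_r,\qquad 
\rho_j(a)=\int_{\mathbb R}z^j\varphi(z)\,\ell(a-z)\,dz,\qquad\rho=\rho_0 .
$$

The functions $\rho_j$ are smooth, and setting $\rho(\pm\infty)=\ell(\pm\infty)$ extends $\rho$ continuously (Lemma 1). The value $\rho(\log\Omega)$ is Mendo's asymptotic risk for estimators with $ng(n)\to\Omega$. Accordingly, let

$$
\eta^*=\inf_{a\in\mathbb R}\rho(a).
$$

Given $N$, let $T$ be the sum of $N$ independent exponential variables with mean $1$. Huber (2017) showed that $pT$ has the gamma distribution with shape $r$ and scale $1$. Equivalently,

$$
\log T=\theta+Z,\qquad Z\text{ has density }\varphi .\tag{2}
$$

Thus $e^a/T$ has risk $\rho(a)$ for every $p$.

For large $\theta$, let $\lambda_0(\theta)=\theta$ and $\lambda_{j+1}=\log\lambda_j$. For $m\ge0$, put

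$$
P_m=\lambda_0\lambda_1\cdots\lambda_m,\qquad S_m=\sum_{j=0}^m\frac1{P_j},\qquad Q_m=\sum_{j=0}^m\frac1{P_j^2},\qquad Q_{-1}=0 .
$$

Differentiation gives

$$
\lambda_{m+1}'=1/P_m,\qquad P_m'=S_mP_m,\qquad S_m^2+2S_m'=-Q_m.\tag{3}
$$

The last identity holds because $S_m'=-\sum_{i\le j\le m}1/(P_iP_j)$. By induction, $P_m^{(j)}=O(\theta^{-j}P_m)$ and $S_m^{(j)}=O(\theta^{-1-j})$.

## 3 Main results

The first theorem places no restriction on the shape of the loss. In what follows, $\epsilon$ denotes a non-negative measurable function.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If an estimator satisfies $\eta(p)\le\eta^*-\epsilon(\theta)$ for all large $\theta$, then $\int^\infty\epsilon(\theta)\,d\theta<\infty$.*

*(ii) The infima of $\limsup_{p\to0}\eta(p)$ and of $\sup_p\eta(p)$ over all estimators both equal $\eta^*$. If $\rho(\log\Omega^*)=\eta^*$ for some $\Omega^*\in(0,\infty)$, both are attained by $\Omega^*/T$. If in addition $L$ is convex and $r\ge2$, both are attained by $\Omega^*/(N-1)$.*

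The lower bound of Mendo (2012a, theorem 3) is the case of constant $\epsilon$ in (i). The attainability statements in (ii) are short consequences of Huber's identity (2).

To identify the second-order term, the minimum of $\rho$ is required to be regular.

**Assumption 2.** The function $\rho$ has a unique minimizer $a^*$ in $[-\infty,\infty]$. This minimizer is finite, and $\rho''(a^*)>0$.

Under this assumption, define

$$
\Omega^*=e^{a^*},\qquad A=\rho''(a^*),\qquad B=\rho_1'(a^*),\qquad c=\frac BA,\qquad\kappa=\frac{B^2}{2A}.\tag{4}
$$

A loss is called *bowl-shaped* if, for some $x_0$, it is non-increasing on $(0,x_0]$ and non-decreasing on $[x_0,\infty)$, and it is not almost everywhere constant.

**Proposition 1.** *Let $L$ be bowl-shaped and satisfy Assumption 1. If $\rho$ has a stationary point in $\mathbb R$, then Assumptions 1′ and 2 hold, $c<0$ and $\kappa>0$.*

Under the hypotheses of Mendo (2012a, theorem 3), $\rho$ has a finite minimizer by theorem 2 of that paper. Proposition 1 therefore applies to every bowl-shaped loss covered by those hypotheses.

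The optimum estimators are built as follows. Given $m\ge0$, fix $h\in C^2(\mathbb R)$ that vanishes on $(-\infty,0]$, equals $cS_m$ on a half-line $[y_0,\infty)$, and satisfies $|h'|\le1/2$. If $c=0$, take $h=0$. For $b\ge y_0$, let

$$
g(t)=\frac{\Omega^*}{t}\exp h(b+\log t),\qquad t>0.\tag{5}
$$

For example, $m=0$ gives

$$
g(N)=\frac{\Omega^*}{N}\exp\left(\frac{c}{b+\log N}\right).
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $m\ge0$, and let $b$ be sufficiently large.*

*(i) If an estimator satisfies $\eta(p)\le\eta^*-\kappa Q_m(\theta)-\epsilon(\theta)$ for all large $\theta$, then*
$$\int^\infty P_m(\theta)\,\epsilon(\theta)\,d\theta<\infty .$$

*(ii) The estimator $g(T)$ is minimax, and its risk satisfies*
$$\eta(p)=\eta^*-\kappa Q_m(\theta)+O(\theta^{-3})\qquad(p\to0).\tag{6}$$

*(iii) Under Assumption 1′, the non-randomized estimator $g(N)$ also satisfies (6). On the other hand, for each $d>-r$ the risk of $\Omega^*/(N+d)$ is $\eta^*+O(p^\delta)$ for some $\delta>0$.*

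*(iv) If $L$ is convex and $r\ge2$, the non-randomized estimator $\mathrm E[g(T)\mid N]$ is minimax, and its risk nowhere exceeds that of $g(T)$.*

**Corollary 1.** *Under Assumptions 1 and 2, for every $m\ge0$,*

$$
\min_{\hat p}\ \limsup_{p\to0}\ P_m(\theta)^2\,\bigl[\eta(p)-\eta^*+\kappa Q_{m-1}(\theta)\bigr]=-\kappa,
$$

*where the minimum is over all estimators. In particular,*

$$
\min_{\hat p}\ \limsup_{p\to0}\ (\log p)^2\,[\eta(p)-\eta^*]=-\kappa .
$$

The next result shows that uniqueness cannot be dropped from Assumption 2. It also shows that the integral condition of Theorem 1 is sharp for general losses.

**Proposition 2.** *Let Assumption 1 hold, and let $\rho$ have two finite minimizers at which $\rho_1$ takes different values. For every non-increasing integrable $\epsilon:[1,\infty)\to[0,\infty)$, some estimator satisfies $\eta(p)\le\eta^*-\epsilon(\theta)$ for all large $\theta$. Losses of this type exist for every $r$.*

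Finally, the stopping rule can be allowed to vary. A *sequential procedure* consists of a stopping time $\tau$ and a positive estimate based on the trials up to $\tau$. Both may use auxiliary randomness whose law does not depend on $p$. Inverse binomial sampling has $\mathrm E[\tau]=r/p$.

For $k\ge1$, let $\rho^{[k]}:[-\infty,\infty]\to[0,\infty]$ be defined like $\rho$, with $\varphi_k$ in place of $\varphi$ and with $\rho^{[k]}(\pm\infty)=\ell(\pm\infty)$. Let $\eta_k^*$ be its infimum, and let $\eta_0^*=\min\{\ell(-\infty),\ell(\infty)\}$.

**Assumption 3.** There is $\gamma>0$ such that $\eta_k^*+\gamma k>\eta^*+\gamma r$ for all integers $k\ge0$ with $k\ne r$.

**Theorem 3.** *If Assumption 3 is added to their hypotheses, Theorem 1(i), Theorem 2(i) and Corollary 1 hold over all sequential procedures such that $\mathrm E[\tau]\le r/p$ for all sufficiently small $p$.*

## 4 Discussion and applications

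For bowl-shaped losses $c<0$, so (5) shrinks $\Omega^*/N$ by a relative amount of order $1/\log N$. The resulting gain is numerically modest. It nevertheless decays more slowly than any power of $p$, and thus eventually exceeds the gain from any fixed shift of the denominator.

No claim is made that $g(N)$ is minimax. Theorems 1 and 2 provide non-randomized minimax estimators only for convex losses.

Proposition 1 applies to each of the following losses.

### 4.1 Confidence

Given $\mu_1,\mu_2>1$, let $L$ be $0$ on $[1/\mu_2,\mu_1]$ and $1$ elsewhere. With $z_-=a-\log\mu_1$ and $z_+=a+\log\mu_2$,

$$\rho'(a)=\varphi(z_-)-\varphi(z_+),\qquad \rho_1'(a)=z_-\varphi(z_-)-z_+\varphi(z_+).$$

This recovers the known value $\Omega^*=r\log(\mu_1\mu_2)/(\mu_2-1/\mu_1)$, and gives

$$
c=-\frac1r,\qquad\kappa=\frac{(\Omega^*\mu_2)^re^{-\Omega^*\mu_2}\log(\mu_1\mu_2)}{2\,r!}.
$$

The best confidence that can be maintained for all small $p$ is thus $1-\eta^*+\kappa/\log^2p$, to second order.

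### 4.2 Mean absolute error

Let $L(x)=|x-1|$ and $r\ge2$, and let $G$ be a gamma variable with shape $r-1$ and scale $1$. Then

$$\rho_j'(a)=\frac{e^a}{r-1}\,\mathrm E\bigl[(\log G)^j\operatorname{sign}(e^a-G)\bigr].$$

Hence $\Omega^*$ is the median of $G$, and (4) holds with

$$
A=\frac{2(\Omega^*)^re^{-\Omega^*}}{(r-1)!},\qquad B=-\frac{\Omega^*}{r-1}\,\mathrm E\left|\log\frac G{\Omega^*}\right| .
$$

By Theorem 1(ii), $\Omega^*/(N-1)$ satisfies $\eta(p)\le\eta^*$ for all $p$. This proves the conjecture of Mendo (2012a, section 4.2). The same theorem gives minimax estimators for the linear-linear and inverse-linear losses of Mendo (2012b) with arbitrary positive slopes, since those losses are convex.

### 4.3 Mean square error

Let $L(x)=(x-1)^2$ and $r\ge3$, so that $\Omega^*=r-2$ and $\eta^*=1/(r-1)$. Denoting the digamma function by $\psi$,

$$
\rho_1(a)=\frac{e^{2a}\psi(r-2)}{(r-1)(r-2)}-\frac{2e^a\psi(r-1)}{r-1}+\psi(r),
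$$

and $\rho$ is the same expression with $\psi$ replaced by $1$. Thus $A=2(r-2)/(r-1)$, $B=-2/(r-1)$ and $c=-1/(r-2)$. To second order, the optimum risk is

$$
\frac1{r-1}-\frac1{(r-1)(r-2)\log^2p}.\tag{7}
$$

Here $\eta_k^*=1$ for $k\le2$, and $\eta_k^*=1/(k-1)$ for $k\ge2$. The tangent to $1/(k-1)$ at $k=r$ is $(2r-1-k)/(r-1)^2$. For $r\ge4$ it lies strictly below $\eta_k^*$ at every $k\ne r$, so Assumption 3 holds. For $r\geq4$, therefore, (7) is optimum among all sequential procedures with average sample size at most $r/p$.

## Appendix A. Proofs

Assumption 1 is in force throughout, and $C$ denotes a constant that may change between occurrences. Let $V(z)=e^{Kz}+e^{-K'z}$.

A function is called *dominated* if its absolute value is at most $C\exp(\alpha z-\beta e^z)$ for some $\alpha>K'$ and $\beta>0$. Its product with $V$ is then integrable. The function $\varphi$ and its derivatives are dominated. The property is preserved by bounded shifts and by multiplication by polynomials.

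**Lemma 1.**

*(a) Each $\rho_j$ is smooth on $\mathbb R$, and $\rho:[-\infty,\infty]\to[0,\infty]$ is continuous.*

*(b) The bound $\ell(a-z)\le CV(z)$ holds uniformly for $a$ in any bounded set, and uniformly on $\{a\in\mathbb R:\rho(a)\le\eta^*+1\}$.*

*(c) Let $k\ge1$, let $F\subseteq[-\infty,\infty]$ be closed, and let $t<\inf_F\rho^{[k]}$. There is $M$ such that $\int_{-M}^M\varphi_k(z)\ell(a-z)\,dz>t$ for all finite $a\in F$.*

*Proof.* The bound in (b) on bounded sets follows from Assumption 1. Smoothness follows by differentiating $\rho_j(a)=\int(a-u)^j\varphi(a-u)\ell(u)\,du$ under the integral sign.

If $\ell(\infty)<\infty$, then $\ell(u)\le C(1+e^{-Ku})$. The bound in (b) then holds for all $a\ge0$, and dominated convergence gives $\rho(a)\to\ell(\infty)$ as $a\to\infty$. If $\ell(\infty)=\infty$, Fatou's lemma gives $\rho(a)\to\infty$, so the sublevel set in (b) is bounded above. The same reasoning at $-\infty$ completes (a) and (b).

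The truncated integral in (c) is continuous in $a$, and it extends continuously to $\pm\infty$ with values $\ell(\pm\infty)\int_{-M}^M\varphi_k$. It increases to $\rho^{[k]}$ as $M\to\infty$. The open sets on which it exceeds $t$ therefore form an increasing cover of the compact set $F$, and one of them contains $F$. ∎

Given $\theta_0\ge1$, define

$$
\varphi_{n,k}(z)=\frac{e^{kz}(1-e^z/n)^{n-k}}{(k-1)!}\,\mathbf 1\{z\le\log n-\theta_0\}.
$$

**Lemma 2.** *For fixed $k\ge1$ and $\theta_0$, and all $n\ge2k$,*
$$|\varphi_{n,k}(z)-\varphi_k(z)|\le Cn^{-1}\exp(kz-e^z/4).$$

*Proof.* Put $x=e^z$. If $x\le ne^{-\theta_0}$, the numbers $(n-k)\log(1-x/n)$ and $-x$ are both at most $-x/2$, and they differ by at most $(kx+x^2)/n$. Their exponentials thus differ by at most $e^{-x/2}(kx+x^2)/n$. If $x>ne^{-\theta_0}$, use $e^{-x}\le e^{\theta_0}xe^{-x}/n$. ∎

Let $\mathcal W(H,\theta_0)$ be the class of positive integrable $C^3$ functions $w$ on $[\theta_0,\infty)$ such that

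$$
w(\theta)\le H\theta^{9/8},\qquad|w^{(j)}(\theta)|\le H\theta^{-3j/4}w(\theta),\quad j=1,2,3.
$$

These will serve as prior densities. To each $w$ is associated a correction $v$, of one of two forms:

$$
v=D\,(|w'|+\theta^{-3/2}w),\tag{8}
$$

or, when Assumption 2 holds,

$$
v=\beta_1w'+\beta_2w''+\kappa\frac{(w')^2}{w}+D\theta^{-9/4}w.\tag{9}
$$

The constants in (9) are defined by

$$
R_j(a)=\int z^j\varphi(z)\,[\ell(a-z)-\eta^*]\,dz,\qquad\mu=\int z\varphi(z)\,dz,
$$

$$
\beta_1=R_1(a^*),\qquad\beta_2=\mu\beta_1-\tfrac12R_2(a^*).
$$

The first two terms of (9) integrate to boundary values. Their role is to make the next inequality hold for each observation separately.

**Lemma 3.** *Given $H$, for every sufficiently large $\theta_0$ there are $D>0$ and $n_0$ such that*

$$
\int_{\theta_0}^\infty p^r(1-p)^{n-r}\bigl[(L(t/p)-\eta^*)\,w+v\bigr]\,d\theta\ge0\tag{10}
$$

*for all $w\in\mathcal W(H,\theta_0)$, $n\ge n_0$ and $t>0$. Moreover, there is $C$, independent of $w$, such that every estimator satisfies*

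$$
\int_{\theta_0}^\infty\bigl[(\eta(p)-\eta^*)\,w+v\bigr]\,d\theta\ge-C.\tag{11}
$$

*Proof.* Take $\theta_0$ so large that $\omega=H\theta_0^{-3/4}$ is at most $(r-K')/2$, and let $n>e^{\theta_0}$. Put

$$
y=\log n,\qquad\sigma=y^{-3/4},\qquad a=\log(nt),\qquad s=\frac{w'(y)}{w(y)},\qquad q=\frac{w''(y)}{w(y)} .
$$

Then $s=O(\sigma)$ and $q=O(\sigma^2)$. These and all later bounds are uniform in $w$. After the substitution $\theta=y-z$, the integral in (10) is a positive multiple of

$$
I=\int\varphi_{n,r}(z)\,\frac{[\ell(a-z)-\eta^*]\,w(y-z)+v(y-z)}{w(y)}\,dz .
$$

If $y-z\ge\theta_0$ and $\theta$ lies between $y$ and $y-z$, then $w(\theta)\le w(y)e^{\omega|z|}$ and $1/\theta\le(1+|z|)/y$. Also, the derivative of $(w')^2/w$ is $O(\theta^{-9/4}w)$. With $U(z)=(1+|z|)^6e^{\omega|z|}$, Taylor's theorem therefore gives

$$
\begin{aligned}
\frac{w(y-z)}{w(y)}&=1-sz+\tfrac12qz^2+O(\sigma^3U),&
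\frac{w'(y-z)}{w(y)}&=s-qz+O(\sigma^3U),\\
\frac{w''(y-z)}{w(y)}&=q+O(\sigma^3U),&
\frac{w'(y-z)^2}{w(y-z)\,w(y)}&=s^2+O(\sigma^3U).
\end{aligned}\tag{12}
$$

By Lemma 2, $U\varphi_{n,r}$ is dominated uniformly in $n$. Whenever $\ell(a-z)\le CV(z)$, the remainders in (12) thus contribute $O(\sigma^3)$ to $I$. In the polynomial terms, $\varphi_{n,r}$ can then be replaced by $\varphi$ with error $O(1/n)=O(\sigma^3)$.

Lemma 2 and (12) also show that, as $n\to\infty$,

$$
\frac{\varphi_{n,r}(z)\,w(y-z)}{\varphi(z)\,w(y)}\to1\ \text{ uniformly for bounded }z,\qquad\int\varphi_{n,r}(z)\frac{w(y-z)}{w(y)}\,dz\to1.\tag{13}
$$

In particular, for large $n$ the terms $D\theta^{-3/2}w$ and $D\theta^{-9/4}w$ contribute at least $D\sigma^2/2$ and $D\sigma^3/2$ to $I$, respectively.

*Values of $a$ away from the minimum.* Let $F\subseteq[-\infty,\infty]$ be closed, with $\inf_F\rho>\eta^*$. The terms of $v$ containing $D$ are non-negative, and the others contribute $O(\sigma)$. Restrict the integral of $\ell$ to $[-M,M]$ and apply Lemma 1(c) and (13). This gives $I\ge0$ for all finite $a\in F$ once $n$ is large, whatever the value of $D$.

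*Remaining values, for (8).* Take $F=\{\rho\ge\eta^*+1\}$. For $a\notin F$, Lemma 1(b) and (12) show that the part of $I$ not involving $v$ is at least

$$\rho(a)-\eta^*-C(|s|+\sigma^2)\ge-C(|s|+\sigma^2).$$

The contribution of $v$ is at least $D[\max\{|s|-C\sigma^2,0\}+\sigma^2/2]$. Hence $I\ge0$ if $D$ is large enough.

*Remaining values, for (9).* Choose $\delta_0>0$ such that $R_0(a^*+x)\ge Ax^2/4$ for $|x|\le\delta_0$. Take $F=\{|a-a^*|\ge\delta_0\}$, which satisfies $\inf_F\rho>\eta^*$ by Assumption 2 and compactness. For $a=a^*+x\notin F$, (12) and the choice of $\beta_1,\beta_2$ give

$$
I\ge R_0(a)-s[R_1(a)-R_1(a^*)]+\tfrac q2[R_2(a)-R_2(a^*)]+\kappa s^2+(D/2-C)\sigma^3 .
$$

The second and third terms together have absolute value at most $C_1\sigma|x|$. If $|x|\ge4C_1\sigma/A$, they are absorbed by $R_0(a)$. Otherwise $x=O(\sigma)$, and since $R_1'(a^*)=B$, the first four terms add up to

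$$
\tfrac12Ax^2-Bsx+\kappa s^2+O(\sigma^3)=\tfrac12A(x-cs)^2+O(\sigma^3).
$$

In both cases $I\ge0$ for $D$ large enough. This proves (10).

To obtain (11), integrate (10) over $t$ with respect to the law of $\hat p$ given $N=n$, multiply by $\binom{n-1}{r-1}$, and sum over $n\ge n_0$. The interchanges are valid because $L\ge0$, $|v|\le Cw$ and $w$ is integrable. The omitted event $\{N<n_0\}$ has probability at most $n_0e^{-\theta}$. On this event the bracket in (10) is at least $-C\theta^{9/8}$, so its contribution is bounded below by a constant. ∎

*Proof of Theorem 1.* For $\Lambda\ge1$, the function $w=(1+\theta/\Lambda)^{-2}$ belongs to $\mathcal W(24,\theta_0)$, and (8) gives $\int v\le3D$. Take $\theta_0$ so large that Lemma 3 applies and the hypothesis of (i) holds on $[\theta_0,\infty)$. Then (11) yields $\int w\epsilon\le C$, uniformly in $\Lambda$. Letting $\Lambda\to\infty$ proves (i).

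By (i), every estimator has $\limsup_{p\to0}\eta(p)\ge\eta^*$. By (2), $e^a/T$ has constant risk $\rho(a)$, so both infima equal $\eta^*$, and $\Omega^*/T$ attains them. For $r\ge2$, $\mathrm E[\Omega^*/T\mid N]=\Omega^*/(N-1)$. Jensen's inequality then gives the last statement. ∎

*Proof of Proposition 1.* Assumption 1′ is immediate. Let $u_0=\log x_0$, and let the signed measure $d\ell$ be the distributional derivative of $\ell$. It is non-zero, non-positive on $(-\infty,u_0)$ and non-negative on $(u_0,\infty)$. Put $d\nu(u)=\varphi(a-u)\,d\ell(u)$. Integration by parts, justified by monotonicity and the growth bound, gives

$$
\rho'(a)=\int d\nu,\qquad\rho''(a)=\int(r-e^{a-u})\,d\nu,\qquad\rho_1'(a)=\int(a-u)\,d\nu .
$$

At a stationary point, $\nu$ is non-zero and has total mass zero. It is therefore not concentrated at $u_0$, and

$$
\rho''(a)=\int(e^{a-u_0}-e^{a-u})\,d\nu>0,\qquad\rho_1'(a)=\int(u_0-u)\,d\nu<0 .
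$$

Thus every stationary point is a strict local minimum. It follows that there is only one, and that $\rho$ is strictly monotone on each side of it. Assumption 2 holds, with $B<0$. ∎

**Lemma 4.** *Let Assumption 2 hold. Let $h\in C^2(\mathbb R)$ satisfy $|h'|\le1/2$ and $|h^{(j)}(y)|\le C(1+|y|)^{-1-j}$ for $j=0,1,2$. Then, as $\theta\to\infty$,*

$$
\int\varphi(z)\,\ell\bigl(a^*+h(\theta+z)-z\bigr)\,dz=\eta^*+\tfrac12Ah(\theta)^2+Bh'(\theta)+O(\theta^{-3}).\tag{14}
$$

*Proof.* The map $z\mapsto x=z-h(\theta+z)$ is an increasing diffeomorphism of $\mathbb R$, and $\Delta=z-x=h(\theta+z)$ is uniformly bounded. The integral equals

$$
\int\ell(a^*-x)\,\frac{\varphi(x+\Delta)}{1-h'(\theta+z)}\,dx .
$$

Since $1+\theta\le(1+|\theta+z|)(1+|z|)$, it holds that $|h^{(j)}(\theta+z)|\le C\theta^{-1-j}(1+|z|)^{1+j}$. Write $O_x$ for a bound valid up to a fixed polynomial factor in $|x|$. Then $\Delta=O_x(\theta^{-1})$, and Taylor's theorem gives

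$$
\Delta=h(\theta)+xh'(\theta)+O_x(\theta^{-3}),\qquad\frac1{1-h'(\theta+z)}=1+h'(\theta)+O_x(\theta^{-3}).
$$

Expanding $\varphi(x+\Delta)$ to second order shows that the fraction in the integrand equals

$$
\varphi(x)+h(\theta)\varphi'(x)+\tfrac12h(\theta)^2\varphi''(x)+h'(\theta)\,(x\varphi(x))',
$$

with an error bounded by $\theta^{-3}$ times a fixed dominated function. The integrals of $\varphi$, $\varphi'$, $\varphi''$ and $(x\varphi)'$ against $\ell(a^*-x)$ are $\eta^*$, $\rho'(a^*)=0$, $A$ and $B$, respectively. ∎

**Lemma 5.** *Let Assumption 1′ hold, and let $d>-r$. Let $f$ be a decreasing function on $(0,\infty)$ such that $tf(t)$ lies between two positive constants. Then, for some $\delta>0$,*
$$\mathrm E[L(f(N+d)/p)]-\mathrm E[L(f(T)/p)]=O(p^\delta).$$

*Proof.* For $t\ge0$ and $n=\lfloor t\rfloor$,

$$0\le e^{-pn}-e^{-pt}\le p,\qquad 0\le e^{-pn}-(1-p)^n\le\tfrac12np^2e^{-p(n-1)}\le p.$$

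The geometric and exponential distribution functions with parameter $p$ thus differ by at most $p$. This distance is subadditive under independent sums, and the density of $T$ is at most $p$. Hence the distribution functions of $N+d$ and $T$ differ by at most $(r+|d|)p$.

Let $L_1(x)$ be the variation of $L$ between $1$ and $x$, taken with a minus sign if $x<1$, and let $L_2=L_1-L$. Both functions are non-decreasing. Since $L$ is monotone near $0$ and $\infty$, they satisfy $|L_i(x)|\le C(x^{-K}+x^{K'})$. By monotonicity, the distribution functions of

$$X=L_i(f(N+d)/p)\qquad\text{and}\qquad X'=L_i(f(T)/p)$$

differ by at most $Cp$.

Choose $\alpha>0$ with $(1+\alpha)K'<r$. For $u>-r$, the moment $\mathrm E[(pT)^u]$ is finite and independent of $p$. Since $\mathrm E[T\mid N]=N$, Jensen's inequality gives $\mathrm E[(pN)^u]\le\mathrm E[(pT)^u]$ for $u\le0$ and for $u\ge1$. Moreover, $(N+d)/N$ lies between two positive constants. Therefore $X$ and $X'$ have bounded absolute moments of order $1+\alpha$.

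Truncating both variables at $\pm M$ gives $|\mathrm EX-\mathrm EX'|\le C(Mp+M^{-\alpha})$. The result follows with $M=p^{-1/(1+\alpha)}$. ∎

*Proof of Theorem 2.* Write $P,S,Q$ for $P_m,S_m,Q_m$.

(i) Let $\chi$ be a smooth non-increasing function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\Lambda\ge1$, set

$$
X(\theta)=\chi(\lambda_{m+1}(\theta)/\Lambda),\qquad w_1=PX^{16},\qquad w=w_1+\theta^{-2}.
$$

By (3), $X^{(j)}=O(\theta^{-j})$ uniformly in $\Lambda$. For large $\theta$, $P\le\theta^{9/8}\le\theta^4w$. Thus, for $j=1,2,3$,

$$
|w_1^{(j)}|\le C\theta^{-j}PX^{16-j}=C\theta^{-j}w_1^{1-j/16}P^{j/16}\le C\theta^{-3j/4}w .
$$

Since $w_1$ vanishes for large $\theta$, $w$ is integrable. So $w\in\mathcal W(H,\theta_0)$, with $H$ independent of $\Lambda$ and of all sufficiently large $\theta_0$. Fix $\theta_0$ such that Lemma 3 applies and the hypothesis of (i) holds on $[\theta_0,\infty)$.

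The integrals of $w'$, $w''$ and $\theta^{-9/4}w$ are bounded uniformly in $\Lambda$. Hence (9) and (11) give

$$
\int w\,(\kappa Q+\epsilon)\,d\theta\le\kappa\int\frac{(w')^2}w\,d\theta+C.\tag{15}
$$

Put $Y=X^8$, so that $w_1=PY^2$. By the Cauchy–Schwarz inequality,

$$(w')^2/w\le P(SY+2Y')^2+4\theta^{-4}.$$

Expanding the square, integrating the cross term $2PS(Y^2)'$ by parts and using (3),

$$
\int P(SY+2Y')^2\,d\theta=-2(PSY^2)(\theta_0)+\int w_1Q\,d\theta+4\int P(Y')^2\,d\theta .
$$

The substitution $u=\lambda_{m+1}(\theta)/\Lambda$ bounds the last integral by $\Lambda^{-1}\int_{\mathbb R}[(\chi^8)'(u)]^2du$. Therefore $\int(w')^2/w\le\int wQ+C$. As $\int wQ$ is finite, (15) yields $\int w\epsilon\le C$, uniformly in $\Lambda$. Since $w_1$ increases to $P$ as $\Lambda\to\infty$, it follows that $\int P\epsilon<\infty$.

(ii) The function $h$ in (5) satisfies the hypotheses of Lemma 4. Denote the left-hand side of (14) by $\Phi(\theta)$. By (3) and (4),

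$$
\Phi(\theta)=\eta^*+\kappa(S^2+2S')+O(\theta^{-3})=\eta^*-\kappa Q(\theta)+O(\theta^{-3}).
$$

By (2), the risk of $g(T)$ is exactly $\Phi(\theta+b)$. Since $Q(\theta+b)=Q(\theta)+O(\theta^{-3})$, this proves (6).

If $\kappa>0$, then $\Phi<\eta^*$ on $[b,\infty)$ for large $b$, so the risk is below $\eta^*$ for every $p\in(0,1)$. If $\kappa=0$, then $h=0$ and the risk equals $\eta^*$. In both cases, $g(T)$ is minimax by Theorem 1.

(iii) The function $g$ is decreasing because $|h'|\le1/2$, and $\log(tg(t))$ is bounded. Apply Lemma 5 with $f=g$ and $d=0$, and then with $f(t)=\Omega^*/t$.

(iv) The conditional expectation is finite because $g(T)\le C/T$ and $N\ge2$. The claim follows from (ii) and Jensen's inequality. ∎

*Proof of Corollary 1.* Since $P_m^2\theta^{-3}\to0$, (6) shows that the value $-\kappa$ is attained. If an estimator gave a smaller value, the hypothesis of Theorem 2(i) would hold with $\epsilon=\delta/P_m^2$ for some $\delta>0$. This is impossible, because $1/P_m$ is the derivative of the unbounded function $\lambda_{m+1}$. ∎

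*Proof of Proposition 2.* Label the minimizers $a_1,a_2$ so that $\Delta=\rho_1(a_2)-\rho_1(a_1)>0$. Define

$$
\bar\epsilon(\theta)=\theta^{-2}\Bigl(1+\epsilon(1)+2\int_1^\theta t\,\epsilon(t)\,dt\Bigr).
$$

This function is integrable on $[1,\infty)$ by Tonelli's theorem. Monotonicity of $\epsilon$ gives $\bar\epsilon\ge\max\{\epsilon,\theta^{-2}\}$, and hence $-2\bar\epsilon/\theta\le\bar\epsilon'\le0$ almost everywhere.

Let $u(y)=\min\{1,(2/\Delta)\int_y^\infty\bar\epsilon\}$ for $y\ge1$, and $u(y)=1$ for $y<1$. Consider the estimator that equals $e^{a_2}/T$ with probability $u(\log T)$, and $e^{a_1}/T$ otherwise. Its risk is

$$
\eta^*+\int\varphi(z)\,u(\theta+z)\,[\ell(a_2-z)-\ell(a_1-z)]\,dz .
$$

For large $\theta$ and $|z|\le\theta/2$,

$$u(\theta+z)=u(\theta)-2z\bar\epsilon(\theta)/\Delta+O(z^2\bar\epsilon(\theta)/\theta).$$

Using the same linear approximation on $|z|>\theta/2$ introduces an error in the integral that is exponentially small in $\theta$. The constant term integrates to zero, because $\rho(a_1)=\rho(a_2)$. The risk is therefore $\eta^*-(2+o(1))\bar\epsilon(\theta)$, which proves the first claim.

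For existence, note that the map $\ell\mapsto\rho$ is linear on polynomials and preserves leading terms. So there is a monic quartic $\ell$ with $\rho(a)=(a^2-1)^2+C$, and $C$ can be chosen to make $\ell\ge0$. This loss satisfies Assumption 1′.

Comparing powers of $t$ in the identity $\mathrm E[Ze^{t(a-Z)}]=\psi(r-t)\,\mathrm E[e^{t(a-Z)}]$ shows that, for polynomial $\ell$,

$$\rho_1=\sum_{j\ge0}\frac{(-1)^j\psi^{(j)}(r)}{j!}\,\rho^{(j)}.$$

At the minimizers $\pm1$, this gives $\rho_1(-1)-\rho_1(1)=8\psi'''(r)>0$. ∎

*Proof of Theorem 3.* The lower bounds depend on the estimator only through (11), so it suffices to prove (11) for a sequential procedure.

Choose $k_0>r$ with $\gamma(k_0-r)\ge\eta^*+1$. By Assumption 3, there is $\delta\in(0,1)$ such that the numbers

$$t_k=\eta^*-\gamma(k-r)+\delta$$

satisfy $t_k<\eta_k^*$ for all $k<k_0$ with $k\ne r$. Take $\theta_0$ so large that Lemma 3 applies, that $\omega=H\theta_0^{-3/4}\le1/2$, and that $\mathrm E[\tau]\le r/p$ and $v\ge-\delta w$ on $[\theta_0,\infty)$. The last requirement can be met independently of $D$, since only the terms with $\beta_1$ and $\beta_2$ can be negative.

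It will be shown that there is $n_1$, independent of $w$, such that

$$
\int_{\theta_0}^\infty p^k(1-p)^{n-k}\bigl[(L(t/p)-\eta^*+\gamma(k-r))\,w+v\bigr]\,d\theta\ge0\tag{16}
$$

for all $t>0$ and $0\le k\le n$, except possibly when both $1\le k<k_0$ and $n<n_1$. For $k=r$ this is (10). For $k\ne r$, let $\pi$ be the probability density on $[\theta_0,\infty)$ proportional to $p^k(1-p)^{n-k}w$. It is enough to check that $\int L(t/p)\,\pi\,d\theta\ge t_k$.

*Case $k\ge k_0$.* The inequality holds because $t_k<0$.

*Case $1\le k<k_0$.* Since $\omega\le1/2$, Lemma 2 and (12) give (13) with $\varphi_{n,k}$ and $\varphi_k$ in place of $\varphi_{n,r}$ and $\varphi$. Thus the density of $\log n-\theta$ under $\pi$ converges to $\varphi_k$, uniformly on bounded sets and uniformly in $w$. Apply Lemma 1(c) with $F=[-\infty,\infty]$ and a level strictly between $t_k$ and $\eta_k^*$. This gives the inequality for large $n$.

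*Case $k=0$.* The likelihood $(1-e^{-\theta})^n$ is non-decreasing in $\theta$. Hence $\pi(\theta+u)\ge e^{-\omega u}\pi(\theta)$ for $u\ge0$, and integrating over $u$ gives $\pi\le\omega$. Choose $t'\in(t_0,\eta_0^*)$, and $M$ such that $\ell(u)\ge t'$ for $|u|>M$. These choices do not depend on $\theta_0$. Then

$$\int L(t/p)\,\pi\,d\theta\ge t'(1-2M\omega),$$

which is at least $t_0$ provided $\theta_0$ was taken large enough. This completes the proof of (16).

Let $J$ be the number of successes up to time $\tau$. There are finite measures $\nu_{n,k}$, not depending on $p$, such that

$$\Pr[\tau=n,\ J=k,\ \hat p\in dt]=p^k(1-p)^{n-k}\,\nu_{n,k}(dt).$$

Integrate (16) against $\nu_{n,k}$ and sum over the non-exceptional pairs $(n,k)$. The exceptional pairs require a success among the first $n_1$ trials, so their total probability is at most $n_1e^{-\theta}$. As in Lemma 3, it follows that

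$$
\int_{\theta_0}^\infty\bigl[(\eta(p)-\eta^*+\gamma(\mathrm E[J]-r))\,w+v\bigr]\,d\theta\ge-C .
$$

Wald's identity gives $\mathrm E[J]=p\,\mathrm E[\tau]\le r$, and (11) follows. ∎
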